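# How Flat Must the Tail Be? Limit Laws for One Pass of the Incremental SVD with Random Search Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

One pass of the rank-$k$ incremental SVD is exact when the trailing singular values of the matrix are all equal. This paper asks what the pass computes when they are not. We consider fixed $k$, one column per update, and a number $n$ of columns tending to infinity. For Haar-distributed search directions and any bounded spectrum with a nondegenerate limiting distribution, the $k$ computed values converge to one number. That number is determined by a nonlinear Volterra equation whose kernel is built from the free cumulants of the spectrum. We then add an independent Gaussian signal with at most $k$ components of equal strength $\alpha\log n$. The same equation gives the sharp threshold in $\alpha$ at which the pass begins to find the dominant right singular subspace, and the limit of every canonical angle. For worst-case search directions the threshold is a simple trace, which is of order $n$ for these spectra.

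*Keywords:* singular value decomposition, incremental SVD, pass-efficient linear algebra, random matrices, free cumulants, Volterra equation

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$. The *low-rank incremental SVD* estimates the $k$ dominant singular triplets by reading the columns of $A$ in turn and truncating to rank $k$ after each update. Baker, Gallivan and Van Dooren [1] showed that this method, applied to $AD$ with $D$ orthogonal, is a Rayleigh–Ritz iteration for $A^TA$ whose *search directions* are the columns of $D$.

They also noticed that one pass is exact when the tail of the spectrum is flat, $\sigma_{k+1}=\dots=\sigma_n$, however large the common value. Their experiments, which combine prescribed singular values with random singular vectors, show that a nearly flat tail speeds up later passes. Their convergence rate is local, however, and does not describe the first pass. This leaves a natural question: *how flat must the tail be for one pass to find the dominant subspace, and what does the pass return otherwise?*

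For worst-case $D$ the threshold is elementary. The gap $\sigma_k^2-\sigma_{k+1}^2$ has to be compared with $\sum_{i>k}(\sigma_{k+1}^2-\sigma_i^2)$ (Theorem 1).

Our main results concern Haar-distributed $D$, fixed $k$, single-column updates and $n\to\infty$. Suppose that the squared singular values, centered at their mean, stay bounded and have a limiting distribution $\nu$ of positive variance. Let $\kappa_2,\kappa_3,\dots$ be the free cumulants of $\nu$; the first two of these are its second and third moments. The pass is governed by the equation

$$\psi(s)^2=2\int_0^sK(s-v)\,\psi(v)\,dv,\qquad K(s)=\sum_{p\ge0}\kappa_{p+2}\frac{(2s)^p}{p!}.\tag{1}$$

Let $\psi$ be its positive nondecreasing solution, put $T(s)=\int_0^s\psi$, and define $S$ by $T(S)=1$. We prove that these objects exist and are unique, and we show the following.

- All $k$ computed squared singular values, centered in the same way, converge to $\psi(S)$ (Theorem 2). In particular, finitely many dominant singular values separated from such a tail by a bounded gap are missed.
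- Append to $AD$ independent Gaussian rows, $r\le k$ in number, that create $r$ squared singular values about $\alpha\log n$ above the tail. Then the squared cosine of each canonical angle between the dominant right singular subspace and the computed subspace converges to
$$1-T\big(\min\{S,\,1/(2\alpha)\}\big)$$
(Theorem 3). The threshold is therefore $\alpha=1/(2S)$, for every fixed working rank $k\ge r$.

Section 2 describes the update, treats the worst case and reviews earlier work. Sections 3 and 4 prove the two limit laws. Section 5 solves (1) in examples, including the variant that tracks the smallest singular values.

## 2. A Single Pass as a Rayleigh–Ritz Iteration

### 2.1. One Update

By [1, Section 3], the computed right subspace and singular values depend only on $H=(AD)^TAD$, as shown in Algorithm 1. An implementation does not form $H$.

> **Algorithm 1** One pass of the incremental SVD, in Gram form.
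>
> **Input:** symmetric $H\in\mathbb R^{n\times n}$, rank $k$.
> 1. Set $W_k=[e_1\ \cdots\ e_k]$.
> 2. For $j=k,\dots,n-1$:
>    - Put $\Theta_j=W_j^THW_j$, $\ \beta=W_j^THe_{j+1}$, $\ h=H_{j+1,j+1}$.
>    - Find the smallest eigenvalue $\mu$ of $\begin{bmatrix}\Theta_j&\beta\\ \beta^T&h\end{bmatrix}$ and a corresponding unit Ritz vector $q\in\operatorname{colspan}[W_j\ e_{j+1}]$.
>    - Let $W_{j+1}$ be an orthonormal basis for the orthogonal complement of $q$ in that span.
>
> **Output:** $W_n$ and $\Theta_n=W_n^THW_n$.

Ties are broken using only the columns already read. The eigenvalues $\theta_1^{(j)}\ge\dots\ge\theta_k^{(j)}$ of $\Theta_j$ are the squared singular value estimates, and $DW_n$ spans the computed right subspace of $A$. Shifting $H$ by a multiple of $I$, or scaling it by a positive number, leaves the subspaces unchanged. We therefore allow indefinite $H$.

Within a single step we drop the index $j$, write $e=e_{j+1}$, and mark updated quantities with a subscript $+$. Unmarked matrix norms are spectral norms.

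**Lemma 1.** *Each step has the following properties.*

*(a) No $\theta_i$ decreases, $\mu\le h$, and $\operatorname{tr}\Theta_+-\operatorname{tr}\Theta=h-\mu$. Moreover, $\mu$ is at most the $(k+1)$-st largest eigenvalue of $H$.*

*(b) If $\mu<\theta_k$, put $y=(\Theta-\mu I)^{-1}\beta$. Then $h-\mu=\beta^Ty=y^T(\Theta-\mu I)y$, and one may take*
$$q=\frac{e-Wy}{\sqrt{1+|y|^2}},\qquad W_+=(W+ey^T)(I+yy^T)^{-1/2}.\tag{2}$$

*(c) If $\mu>-\eta$, then $\det(\Theta_++\eta I)\ge\big(1+|(\Theta+\eta I)^{-1}\beta|^2\big)\det(\Theta+\eta I)$.*

*Proof.* Part (a) follows from interlacing and invariance of the trace. Part (b) is the eigenvalue equation for the vector $(-y,1)$.

For (c), let $v=(\Theta+\eta I)^{-1}\beta$. Evaluating the determinant of the shifted bordered matrix in two ways gives
$$(\mu+\eta)\det(\Theta_++\eta I)=(h+\eta-\beta^Tv)\det(\Theta+\eta I).$$
The Rayleigh quotient of $(-v,1)$ gives $\mu+\eta\le(h+\eta-\beta^Tv)/(1+|v|^2)$. □

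We use the basis (2) whenever $\mu<\theta_k$.

### 2.2. Worst-Case Search Directions

**Theorem 1.** *Suppose that $\mathrm{gap}=\sigma_k^2-\sigma_{k+1}^2>0$, and let $\Delta=\sum_{i>k}(\sigma_{k+1}^2-\sigma_i^2)$. For every orthogonal $D$, the squared sines of the canonical angles between the computed and the dominant right subspace sum to at most $\Delta/\mathrm{gap}$. If $\Delta>\mathrm{gap}$, then for some $D$ the computed subspace is orthogonal to the $k$-th right singular vector.*

*Proof.* Summing Lemma 1(a) over the pass gives
$$\operatorname{tr}\Theta_n\ge\operatorname{tr}H-(n-k)\sigma_{k+1}^2=\sum_{i\le k}\sigma_i^2-\Delta.$$
Let $v_i$ be the right singular vectors and $c_i=|(DW_n)^Tv_i|^2\in[0,1]$. Then $\sum c_i=k$ and $\operatorname{tr}\Theta_n=\sum c_i\sigma_i^2$. Hence $\mathrm{gap}\cdot\sum_{i\le k}(1-c_i)\le\Delta$.

For the second claim, begin $D$ with $v_1,\dots,v_{k-1},v_{k+1}$. By the Schur–Horn theorem we can complete it so that all remaining diagonal entries of $H$ equal their mean. This mean is $\sigma_{k+1}^2+(\mathrm{gap}-\Delta)/(n-k)<\sigma_{k+1}^2$. Every step then has $\beta=0$ and discards the new column. □

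### 2.3. Previous Work

In [2], Chahlaoui, Gallivan and Van Dooren bound the error of one pass in terms of the discarded data. The interlacing facts of Lemma 1(a) belong to that analysis, and the case $\Delta=0$ of Theorem 1 is the observation of [1]. In [3], Zhang gives error bounds in terms of truncation tolerances. In [4], Ghashami et al. exhibit streams on which the method fails. For $k=1$, Algorithm 1 is also the incremental norm estimator of Duff and Vömel [5], whose maximizing and minimizing forms are studied in [6]. We know of no earlier determination of the output of a pass from the distribution of the singular values.

The closest asymptotic results concern Oja's method and its relatives on independent samples. In [7], Wang, Eldar and Lu derive differential equations for such methods in high dimension. In [8], Ben Arous, Gheissari and Jagannath analyze the search phase in which an overlap of order $(\text{dimension})^{-1/2}$ is amplified. That mechanism also produces our logarithm. In [9], Dey finds the sharp logarithmic threshold and the limiting overlap for Oja's method. For arbitrary streams, Price and Xun [10] show that a polylogarithmic spectral ratio suffices for a variant of that method.

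Our problem differs in two respects. The columns are dependent, so the Ritz values and overlaps do not form a closed system. Also, the method chooses its own step size $\Theta^{-1}$, which is singular at the start of the pass.

The corresponding transitions for the exact eigendecomposition are due to Baik, Ben Arous and Péché [11] and, for invariant noise, to Benaych-Georges and Nadakuditi [12]. Romanov [13] treats the randomized SVD. Free cumulants also govern approximate message passing on invariant matrices [14], where each iteration multiplies by the whole matrix. Equations of the form (1) are known from the theory of water percolation [15]. Our kernel can change sign, and we prove existence and uniqueness directly.

## 3. Random Search Directions

### 3.1. Model and Conventions

Fix $k\ge1$ and $0\le r\le k$. We apply Algorithm 1 to
$$H=N+\lambda UU^T,\qquad N=D^T\Lambda D,\tag{3}$$
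under the following assumptions.

- **(A1)** $\Lambda$ is a deterministic symmetric $n\times n$ matrix with zero trace and norm bounded in $n$. Its eigenvalue distribution converges weakly to a measure $\nu$ of variance $\kappa_2>0$. The matrix $D$ is Haar distributed on the orthogonal group.
- **(A2)** $U\in\mathbb R^{n\times r}$ is independent of $D$ and has independent $\mathcal N(0,1/n)$ entries. The strength $\lambda\ge0$ satisfies $\lambda/\log n\to\alpha\in[0,\infty)$.

For $r=0$ this is a pass over $AD$, with $\Lambda=A^TA-n^{-1}\|A\|_F^2I$. For $r>0$ the rows $\sqrt\lambda\,U^T$ are appended to $AD$. All statements transform consistently when $H$ is rescaled, so the proofs assume $\|\Lambda\|\le1$. The free cumulants grow at most geometrically [16], so $K$ is entire.

Let $d_i$ be the columns of $D$ and $u_i^T$ the rows of $U$. Let $\mathcal F_j$ be generated by those with $i\le j$. Define the $\mathcal F_j$-measurable matrices
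$$P_j=I-\sum_{i\le j}d_id_i^T,\qquad B_j=P_j\Lambda DW_j,\qquad a_j=U^TW_j,\qquad J_j=a_ja_j^T.$$
Given $\mathcal F_j$, the vector $d=d_{j+1}$ is uniform on the unit sphere of the range of $P_j$, and $u=u_{j+1}$ is independent of it. With $b=B^Td$ and $h_0=d^T\Lambda d$ we have
$$\beta=b+\lambda a^Tu,\qquad h=h_0+\lambda|u|^2,\qquad \Theta=W^TNW+\lambda a^Ta,\qquad\|B\|\le1.\tag{4}$$

The letters $c,C$ denote positive constants independent of $n$ and $j$, and "w.h.p." means with probability tending to one. We write $X=\tilde O(x)$ if w.h.p. $\|X\|\le(\log n)^Cx$ simultaneously for all steps under consideration. We use four standard facts.

**(F1)** Fix $t_1<1$ and let $j\le t_1n$. For a bounded $\mathcal F_j$-measurable vector $v$ and matrix $X$, both $v^Td$ and $d^TXd-\operatorname{tr}(P_jX)/(n-j)$ are $\tilde O(n^{-1/2})$. This is concentration on the sphere [18]. Also $u$, $h_0$ and $h$ are $\tilde O(n^{-1/2})$ for all $j<n$, since $u$ is Gaussian and each $d_j$ is unconditionally uniform.

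**(F2)** W.h.p., for all $j\ge\log n$, the following three matrices have norm at most $C\sqrt{j/n}$: the first $j$ rows of $U$, the leading $j\times j$ block $N_{[j]}$ of $N$, and the same block of $N^2-n^{-1}\operatorname{tr}(\Lambda^2)I$. The first bound is a chi-square tail estimate. The others follow from concentration on the sphere and a $1/4$-net of size $9^j$ [18].

Since $B_j^TB_j$ is a compression of $(N^2)_{[j]}-N_{[j]}^2$, there is a constant $\tau\in(0,1/2)$ such that w.h.p.
$$B_j^TB_j\succeq\tfrac12\kappa_2I\qquad(\log n\le j\le\tau n).\tag{5}$$
Facts (F1) and (F2) also give $\beta=\tilde O(n^{-1/2})$ for $j\le t_1n$.

**(F3)** If adapted increments have second moments summing to at most $v$, their partial sums differ from those of their conditional means by $O_P(\sqrt v)$, uniformly. This is Doob's inequality. We always apply it after stopping at the first index where one of the $\mathcal F_j$-measurable bounds in force fails.

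**(F4)** For $0\le t<1$, the eigenvalue distribution of the compression of $\Lambda$ to the range of $P_{\lfloor tn\rfloor}$ converges in probability to the measure with free cumulants $(1-t)^{p-1}\kappa_p$. This combines asymptotic freeness for the orthogonal group [17] with the compression formula of [16, Lecture 14].

### 3.2. The First Steps

Fix $\varepsilon\in(0,1/2)$ and put $j_0=\lceil n^{\varepsilon/2}\rceil$. Let $\zeta$ be the first index with $\operatorname{tr}J_j>n^{-\varepsilon}$, and set $\zeta=n$ if there is none. Thus $\zeta=n$ when $r=0$. By (F2), $\zeta>j_0$ w.h.p.

**Lemma 2.** *W.h.p., $c\sqrt{j/n}\,I\preceq\Theta_j\preceq C\sqrt{j/n}\,I$ for $j_0\le j<\zeta$.*

*Proof.* By (4) and (F2), $\|\Theta_j\|\le C\sqrt{j/n}\,(1+\lambda n^{-\varepsilon/2})$, which gives the upper bound. By monotonicity it suffices to prove the lower bound for $j\le\tau n$.

Choose $\eta=n^{-1/2}(\log n)^C$ so that w.h.p. $\|\Theta_k\|$ and all $|\beta|$ and $|h|$ in this range are below $\eta/2$. Then $\mu\ge\min(\theta_k,h)-|\beta|>-\eta$ and $|(\Theta+\eta I)^{-1}\beta|\le1$.

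Put $Z=\det(\Theta+\eta I)^{2/k}$, so that $Z\ge(\theta_k+\eta)^2$. Let $v$ be a unit eigenvector of $\Theta$ for $\theta_k$. Since $(1+x)^{2/k}\ge1+x/k$ on $[0,1]$, Lemma 1(c) gives
$$Z_+\ge Z+(v^T\beta)^2/k.$$
When (5) holds, $n(v^Tb)^2\ge c$ with conditional probability at least $1/2$. The other term of $v^T\beta$ in (4) is independent and symmetric. Hence $n(v^T\beta)^2\ge c$ with conditional probability at least $1/4$.

Chernoff's inequality and a union bound now give $Z_j\ge cj/n$ w.h.p. for all $j_0\le j\le\tau n$. Therefore $(\theta_k+\eta)(\theta_1+\eta)^{k-1}\ge(cj/n)^{k/2}$. The upper bound and $\eta=o(\sqrt{j_0/n})$ finish the proof. □

### 3.3. A Limiting System

Write $X\circ Y=(XY+YX)/2$. For symmetric $k\times k$ matrix functions $\Theta,Y_0,Y_1,\dots$ of $t\in(0,t_1)$, consider the system
$$\dot\Theta=Y_0\circ\Gamma,\qquad \dot Y_p=2Y_{p+1}\circ\Gamma-(Y_p-\kappa_{p+2}I)\circ E,\tag{6}$$
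where $\Gamma=\Theta^{-1}$ and $E=\Gamma Y_0\Gamma$. Call a $C^1$ solution *admissible* if, for some positive constants,
$$c\sqrt t\,I\preceq\Theta\preceq C\sqrt t\,I,\qquad\|Y_p\|\le L^{p+1},\qquad Y_0\succeq0,\qquad Y_0\succeq cI\text{ near }t=0.$$

**Lemma 3.** *System (6) has at most one admissible solution, and such a solution consists of multiples of $I$. Write $\Theta=\theta I$, $\varphi(t)=\int_0^tdv/\theta(v)$ and $\psi(\varphi(t))=\theta(t)$. Then $\psi$ solves (1), and $Y_0=\psi'(\varphi(t))I$.*

*Conversely, let $\psi$ be a continuous nondecreasing solution of (1) on $[0,s_1]$ that is positive for $s>0$. Then $\psi'$ is bounded, and $\psi$ arises in this way with $t_1=\int_0^{s_1}\psi$.*

*Proof.* In this proof we use Frobenius norms, and derivatives of norms are upper Dini derivatives. Put $X_p=Y_p-\kappa_{p+2}I$, and enlarge $L$ so that $\|X_p\|,\|Y_p\|\le L^{p+1}$. For symmetric $X$ we have $\langle X,X\circ E\rangle\ge\lambda_{\min}(E)\|X\|^2$. Hence
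$$\tfrac{d}{dt}\|X_p\|\le CL^pt^{-1/2}-\lambda_{\min}(E)\|X_p\|.$$
Here $E\succeq0$, and $E\succeq(c/t)I$ near zero. Integrating from a time tending to zero gives $\|X_p\|\le CL^p\sqrt t$.

Take two admissible solutions, with common constants, and let square brackets denote differences between them. Put
$$\omega(t)=\sup_{v\le t}\sup_pL^{-p}\|[X_p](v)\|<\infty.$$
Write $\dot\Theta=\kappa_2\Gamma+X_0\circ\Gamma$. The resolvent identity gives $\langle[\Theta],[\Gamma]\rangle\le0$ and $\|[\Gamma]\|\le C\|[\Theta]\|/t$. Thus
$$\tfrac d{dt}\|[\Theta]\|\le Ct^{-1/2}\big(\omega+\|[\Theta]\|\big).$$
Gronwall's inequality gives $\|[\Theta]\|\le C\sqrt t\,\omega$. It follows that $\|[\Gamma]\|\le C\omega/\sqrt t$ and $\|[E]\|\le C\omega/t$.

In the equation for $[X_p]$, the term $-[X_p]\circ E$ does not increase the norm. The remaining terms have the forms $2[X_{p+1}]\circ\Gamma$, $2Y_{p+1}\circ[\Gamma]$ and $-X_p\circ[E]$. Each has norm at most $CL^p\omega/\sqrt t$. So $\omega(t)\le C\int_0^t\omega(v)v^{-1/2}dv$, and $\omega=0$.

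This proves uniqueness. Conjugation by a fixed orthogonal matrix preserves admissible solutions, so the solution is scalar.

In the variable $s=\varphi(t)$, the scalar system reads
$$\psi'=Y_0,\qquad(\psi Y_p)'=2\psi Y_{p+1}+\kappa_{p+2}\psi',\tag{7}$$
with $\psi Y_p\to0$ as $s\to0$. Integrate (7) repeatedly. The remainder after $i$ integrations is $O((2Ls)^i/i!)$, so
$$\psi Y_p=K_p*\psi',\qquad K_p(s)=\sum_{i\ge0}\kappa_{p+i+2}\frac{(2s)^i}{i!},\tag{8}$$
where $*$ is convolution on $[0,s]$. The case $p=0$ is $\psi\psi'=K*\psi'$, which integrates to (1).

For the converse, differentiating (1) gives $\psi\psi'=\kappa_2\psi+K'*\psi$. As $s\to0$, equation (1) gives $\psi^2\sim2\kappa_2\int_0^s\psi$. Hence $K'*\psi=O(\psi^2)$ and $\psi'\to\kappa_2$. So $\psi'$ is bounded and $\psi\asymp s$. Define $Y_p$ by (8) and set $t=\int_0^s\psi$. Since $K_p'=2K_{p+1}$, equations (7) hold, and the resulting solution of (6) is admissible. □

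### 3.4. Convergence of the Pass

**Lemma 4.** *There is exactly one pair $(S,\psi)$ such that $\psi$ is a continuous nondecreasing solution of (1) on $[0,S]$, positive on $(0,S]$, with $\int_0^S\psi=1$.*

*Put $T(s)=\int_0^s\psi$, $\varphi=T^{-1}$ and $\theta(t)=\psi(\varphi(t))$. For every $t_1<1$,*
$$\max_{j<\min(\zeta,\,t_1n)}\|\Theta_j-\theta(j/n)I\|\to0\quad\text{in probability}.$$
*If $r=0$, then also $B_{\lfloor tn\rfloor}^TB_{\lfloor tn\rfloor}\to(1-t)\psi'(\varphi(t))I$ in probability for $0<t<1$.*

*Proof.* We follow the coupling $B$ through the resolvent of the unread part of $\Lambda$. For complex $|z|\ge3$ let
$$G_j=P_j(zI-P_j\Lambda P_j)^{-1}P_j,\qquad w_j=n^{-1}\operatorname{tr}G_j,\qquad F_j=B_j^TG_jB_j.$$

*An exact update.* Put $\gamma=d^TGd$, so that $|z\gamma-1|\le1/2$. The Schur complement formula gives $G_+=G-Gdd^TG/\gamma$. From $G\Lambda d=zGd-d$ we obtain
$$G_+\Lambda d=Gd/\gamma-d,\qquad d^T\Lambda G_+\Lambda d=z-1/\gamma-h_0.$$
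By (2), $B_+=P_+(B+\Lambda dy^T)M^{-1}$, where $M=(I+yy^T)^{1/2}$. With $b_z=B^TGd$ it follows that
$$\begin{aligned}
MF_+M&=F-\frac{b_zb_z^T}{\gamma}+\Big(\frac{b_z}\gamma-b\Big)y^T+y\Big(\frac{b_z}\gamma-b\Big)^T+\Big(z-\frac1\gamma-h_0\Big)yy^T,\\
M\Theta_+M&=\Theta+\beta y^T+y\beta^T+hyy^T.
\end{aligned}\tag{9}$$

Since $w_{j+1}-w_j=O(1/n)$, fact (F4) shows that $w_j-w(j/n,z)\to0$ in probability, uniformly for $j\le t_1n$. Here $w(t,\cdot)$ is $1-t$ times the Cauchy transform of the measure in (F4). Its inverse near $w=0$ is
$$z(t,w)=\frac{1-t}{w}+R(w),\qquad R(w)=\sum_{p\ge0}\kappa_{p+2}w^{p+1}.\tag{10}$$

*Averaging.* Fix $t_0>0$ and consider $t_0n\le j<\min(\zeta,t_1n)$. Write $t=j/n$. By Lemma 2, $\Theta$ and $\Gamma=\Theta^{-1}$ are bounded. Since $\min(\theta_k,h)-|\beta|\le\mu\le h$, we have $\mu=\tilde O(n^{-1/2})$. Facts (F1) and (4) give
$$\beta=b+\tilde O(n^{-(1+\varepsilon)/2}),\qquad y=\Gamma b+\tilde O(n^{-(1+\varepsilon)/2}),\qquad\gamma=\frac{w_j}{1-t}+\tilde O(n^{-1/2}).$$
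Insert these estimates in (9). Up to errors $\tilde O(n^{-1-\varepsilon/2})$, the increments of $F$ and $\Theta$ are quadratic forms in $(b,b_z)$ with bounded $\mathcal F_j$-measurable coefficients. These forms have second moments $O(n^{-2})$, so (F3) lets us replace them by their conditional means.

With $Y=B^TB/(1-t)$, the conditional means of $bb^T$, $b_zb^T$ and $b_zb_z^T$ are $Y/n$, $F/(n-j)$ and $-\partial_zF/(n-j)$. After this replacement we may also replace $w_j$ by $w=w(t,z)$. We conclude that the integrated forms of
$$\dot\Theta=Y\circ\Gamma,\qquad\partial_tF=\frac{\partial_zF}{w}+2\Big(\frac Fw-Y\Big)\circ\Gamma-\big(F-R(w)I\big)\circ(\Gamma Y\Gamma)\tag{11}$$
hold with errors tending to zero in probability, uniformly over this range of $j$.

*Identification of the limit.* Every subsequence has a further one along which, almost surely, the w.h.p. bounds hold eventually and these errors vanish for countable dense sets of $t_0$ and $z$. Fix such an outcome.

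The right sides of (11) are bounded for $t\ge t_0$. Each $F_j$ is analytic for $|z|>1$, with norm at most $1/(|z|-1)$. By the theorems of Arzelà–Ascoli and Montel, every subsequence has a further one along which $\min(\zeta/n,t_1)\to t_2$ and $(\Theta,F)$ converges to a solution of (11) on $(0,t_2)$. The convergence is uniform away from $t=0$.

For this limit, expand
$$F\big(t,z(t,w)\big)=\sum_{p\ge0}Y_p(t)\,w^{p+1}.$$
The left side is analytic and bounded on a disc in $w$ whose radius depends only on $t_1$. Cauchy's estimates give $\|Y_p\|\le L^{p+1}$. The behavior as $z\to\infty$ gives $Y_0=Y$.

By (10), $\partial_tz=-1/w$. The change of variable therefore cancels the term $\partial_zF/w$ in (11), and comparing powers of $w$ gives (6). The solution is admissible by Lemma 2 and (5).

Taking $r=0$ shows that an admissible solution exists on $(0,t_1)$ for every $t_1<1$. By Lemma 3 these solutions agree. The function $\theta$ is nondecreasing and at most $1$. Thus $S=\varphi(1)$ is finite and $\psi$ extends continuously to $S$. The converse part of Lemma 3 gives the uniqueness of $(S,\psi)$.

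For any $r$, Lemma 3 now identifies every subsequential limit. The steps $j\le t_0n$ contribute an error of at most $C\sqrt{t_0}$, by Lemma 2 and monotonicity. Letting $t_0\to0$ proves the convergence. □

**Theorem 2.** *Assume (A1), fix $k$, and apply Algorithm 1 to $H=D^T\Lambda D$. Then $\theta_i^{(n)}\to\psi(S)$ in probability for $i=1,\dots,k$.*

*Proof.* Let $j=\lfloor tn\rfloor$ with $0<t<1$. By monotonicity and Lemma 4, $\theta_k^{(n)}\ge\theta(t)-o_P(1)$.

The columns of $W_n$ lie in the span of $W_j,e_{j+1},\dots,e_n$. The compression of $H$ to this span has two diagonal blocks, $\Theta_j$ and the trailing block of $N$. The latter has norm at most $C\sqrt{1-t}$ w.h.p., by (F2) with the order reversed. The off-diagonal block has norm $\|B_j\|\le C\sqrt{1-t}+o_P(1)$, by Lemma 4 and the boundedness of $\psi'$.

Hence $\theta_1^{(n)}\le\theta(t)+C\sqrt{1-t}+o_P(1)$, with $C$ independent of $t$. Let $t\to1$. □

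**Remark 1.** The limit depends only on $\nu$. Choosing $\Lambda$ without outliers shows that $\psi(S)\le\max\operatorname{supp}\nu$. But (A1) also allows $k$ dominant eigenvalues at any fixed distance above the support, and the computed values do not detect them. The exactness for flat tails therefore does not survive any fixed nondegenerate spread of the tail as $n\to\infty$.

## 4. Capture of a Dominant Subspace

Assume now that $1\le r\le k$, and define
$$t_*=T\big(\min\{S,1/(2\alpha)\}\big),$$
with $t_*=1$ when $\alpha=0$. We show that the method loses the signal in the first $t_*n$ columns and retains almost all of it afterwards.

Put $x=\sqrt n\,a$ and $g=\sqrt n\,u$, so that $g$ is a standard Gaussian vector. By (2) and (4),
$$x_+=(x+gy^T)(I+yy^T)^{-1/2},\qquad\beta=b+\frac\lambda nx^Tg.\tag{12}$$

### 4.1. Before the Critical Time

**Lemma 5.** *Let $0<t_1<t_*$, and choose $\varepsilon>0$ with $2\alpha\varphi(t_1)<1-2\varepsilon$. Then $\zeta>t_1n$ w.h.p.*

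*Proof.* Consider $j_0\le j<\min(\zeta,t_1n)$. Lemma 2 gives $\|\Gamma\|\le C\sqrt{n/j}$, and $\mu=\tilde O(n^{-1/2})$ as before. Hence $y=\tilde O(j^{-1/2})$ and $y-\Gamma\beta=\mu\Gamma y=\tilde O(1/j)$.

Put $X=n^\varepsilon+\|x\|_F^2$. By (12), $X_+\le X+2g^Txy+|g|^2|y|^2$. Since $\|x\|/X\le n^{-\varepsilon/2}$,
$$\log X_+-\log X\le\frac{2g^Tx\Gamma\beta}{X}+\tilde O(n^{-\varepsilon/2}/j).$$
The first term on the right has conditional mean
$$\frac{2\lambda\operatorname{tr}(x\Gamma x^T)}{nX}\le\frac{2\lambda}{n\theta_k},$$
and conditional second moment $O(n^{-\varepsilon}/j)$.

By Lemmas 2 and 4, the sum of $1/(n\theta_k^{(j)})$ over our range is at most $\varphi(t_1)+o_P(1)$. Also $X_{j_0}\le2n^\varepsilon$ w.h.p., by (F2). Fact (F3) therefore gives
$$X_j\le n^{\varepsilon+2\alpha\varphi(t_1)+o_P(1)}\qquad\big(j_0\le j\le\min(\zeta,t_1n)\big).$$
If $\zeta\le t_1n$, then $X_\zeta>n^{1-\varepsilon}$. This event thus has probability tending to zero. □

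### 4.2. Growth of All Signal Directions

In this subsection $t_*<1$, so $\alpha>0$ and $\varphi(t_*)=1/(2\alpha)$. We need a lower bound on the smallest singular value of $x$, which could at first be arbitrarily close to zero.

Fix $t_0>0$ with $2t_0<\min(\tau,t_*)$, and fix $t_2\in(t_*,1)$. For a constant $C_0\ge1$ chosen below, put
$$\delta=\frac{C_0}\lambda,\qquad\Omega=(xx^T+\delta I)^{-1},\qquad\Phi=\operatorname{tr}\Omega,\qquad\rho=\frac{\operatorname{tr}(x^T\Omega^2x)}\Phi.$$
Then
$$\Phi\le r/\delta,\qquad\|\Omega^{1/2}x\|\le1,\qquad 0\le1-\rho=\delta\operatorname{tr}(\Omega^2)/\Phi\le\delta\Phi.\tag{13}$$

By Lemmas 2 and 5 and monotonicity, w.h.p. $\theta_k^{(j)}\ge c$ for all $j\ge t_0n$. Thus $\beta$, $\mu$ and $y$ are $\tilde O(n^{-1/2})$ for $t_0n\le j\le t_2n$. In this range $|y|\le C|(\Theta+I)^{-1}\beta|$ and $\|\Theta\|\le C\lambda$. Lemma 1(c) with $\eta=1$ gives, w.h.p.,
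$$\sum_{t_0n\le j\le t_2n}|y_j|^2=O(\log\lambda).\tag{14}$$

By (12), $\Phi_+$ is at most $1+|y|^2$ times the value of $\Phi$ at $x+gy^T$. We expand that value in a Neumann series. By (13), the perturbation of $xx^T$, multiplied on both sides by $\Omega^{1/2}$, is $\tilde O(n^{-1/2})$. Hence
$$\log\Phi_+-\log\Phi\le\xi_1(y)+\xi_2(y)+|y|^2+\tilde O(n^{-3/2}),\tag{15}$$
where, with $v=xy$,
$$\Phi\,\xi_1(y)=-2g^T\Omega^2v,\qquad\Phi\,\xi_2(y)=-|y|^2g^T\Omega^2g+\big\|\Omega^{1/2}(gv^T+vg^T)\Omega\big\|_F^2.$$
The linear form $\xi_1$ has norm at most $2|g|\Phi^{1/2}$, and the quadratic form $\xi_2$ has norm at most $C|g|^2\Phi$. Since $g$ is centered and independent of $d$, (12) gives
$$\mathbb E[\xi_1(\Gamma\beta)\mid\mathcal F_j]=-\frac{2\lambda}{n}\chi_j,\qquad\chi=\frac{\operatorname{tr}(\Omega^2x\Gamma x^T)}{\Phi}\ge\frac\rho{\theta_1}.\tag{16}$$

**Lemma 6.** *If $C_0$ is large enough, there is $c_1>0$ such that $\Phi_{\lfloor2t_0n\rfloor}\le n^{-c_1}$ w.h.p.*

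*Proof.* Let $t_0n\le j\le2t_0n$. By Lemmas 2 and 5 and by (5), w.h.p. $\|a\|\le n^{-\varepsilon/2}$, and both $\Gamma$ and $B^TB$ lie between $cI$ and $CI$. These constants do not depend on $C_0$.

We have $y=\Gamma\beta+\mu\Gamma y$ and $\mu=h-\beta^Ty=h_0+\tilde O(1/n)$. Hence
$$y=\Gamma\beta+h_0\Gamma^2b+\tilde O(n^{-1-\varepsilon/2})=\Gamma b+\tilde O(n^{-(1+\varepsilon)/2}).$$
With a total error $o(1)$, we may replace $\xi_1(y)+\xi_2(y)$ in (15) by
$$\xi=\xi_1(\Gamma\beta)+\xi_1(h_0\Gamma^2b)+\xi_2(\Gamma b).$$
The first term has conditional mean at most $-c\lambda\rho/n$, by (16). The second has conditional mean zero.

For the third, fix $y$ and average over $g$:
$$\begin{aligned}
\Phi\,\mathbb E_g\xi_2(y)&=-(|y|^2-v^T\Omega v)\operatorname{tr}\Omega^2+\Phi\,v^T\Omega^2v+2v^T\Omega^3v\\
&\le-y^T(I-x^T\Omega x)y\,\operatorname{tr}\Omega^2+3\Phi\,y^Tx^T\Omega^2xy.
\end{aligned}$$
The matrix $I-x^T\Omega x$ is positive semidefinite, with trace $k-r+\delta\Phi\ge\delta\Phi$. The conditional covariance of $\Gamma b$ lies between $(c/n)I$ and $(C/n)I$. Therefore
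$$n\,\mathbb E[\xi\mid\mathcal F_j]\le-c\lambda\rho-c\Phi(1-\rho)+C\Phi\rho.$$

By (13), $(1-\rho)\lambda/C_0\le\Phi\le r\lambda/C_0$. For large $C_0$ the last term is absorbed by half of the first. The right side is then at most
$$-c\lambda\Big(\frac\rho2+\frac{(1-\rho)^2}{C_0}\Big)\le-c'\lambda.$$
The conditional second moment of $\xi$ is $O(\lambda/n)$, and initially $\log\Phi\le\log(r/\delta)=O(\log\lambda)$. By (F3), (14) and (15),
$$\log\Phi_{\lfloor2t_0n\rfloor}\le-c't_0\lambda+O_P(\sqrt\lambda).$$
Since $\lambda\sim\alpha\log n$, the lemma follows. □

**Lemma 7.** *For every $t_2\in(t_*,1)$, $\theta_r^{(\lfloor t_2n\rfloor)}\to\infty$ in probability.*

*Proof.* Put $j_1=\lfloor2t_0n\rfloor$ and $j_2=\lfloor t_2n\rfloor$. Start at $j_1$, and stop at $j_2$ or when $\Phi$ first exceeds $n^{-c_1/2}$.

Before stopping, $\xi_2(y)=\tilde O(\Phi/n)$ and $\xi_1(y)-\xi_1(\Gamma\beta)=\tilde O(\Phi^{1/2}/n)$. The conditional second moment of $\xi_1(\Gamma\beta)$ is $O(\lambda^2\Phi/n)$. Each of these three quantities sums to $o(1)$. By (F3) and (14)–(16), up to and including the stopping index,
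$$\log\Phi_j\le\log\Phi_{j_1}-\frac{2\lambda}n\sum_{i=j_1}^{j-1}\chi_i+O_P(\log\lambda).$$
Since $\chi_i\ge0$, Lemma 6 shows that w.h.p. $\Phi$ stays below $n^{-c_1/2}$ until $j_2$. On the other hand, $\|x\|^2\le Cn$ implies $\Phi\ge c/n$. Hence
$$\frac1n\sum_{i=j_1}^{j_2-1}\chi_i\le\frac1{2\alpha}+o_P(1)=\varphi(t_*)+o_P(1).\tag{17}$$

The steps before $t_*n$ use up almost all of this bound. Let $t_1\in(2t_0,t_*)$. By (13), $\rho\to1$ uniformly. By (16) and Lemmas 4 and 5, the steps $i\le t_1n$ contribute at least $\varphi(t_1)-\varphi(2t_0)-o_P(1)$ to (17).

For the later steps, let $\omega$ be the smallest eigenvalue of $J$. By (4),
$$\lambda a^Ta-I\preceq\Theta\preceq\lambda a^Ta+I,\qquad\text{so that}\qquad|\theta_r-\lambda\omega|\le1.\tag{18}$$
The upper bound on $\Theta$ gives $x\Gamma x^T\succeq nJ(I+\lambda J)^{-1}$. Also $1/\Phi\le n\omega+\delta\le r/\Phi$, so $n\omega\to\infty$. Keeping only the eigenvalue $\omega$ in the trace, we obtain
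$$\chi\ge\frac{n\omega}{r(n\omega+\delta)(1+\lambda\omega)}\ge\frac1{2r(2+\theta_r)}.$$
By monotonicity of $\theta_r$ and (17),
$$\frac{t_2-t_*}{2r\big(2+\theta_r^{(j_2)}\big)}\le\varphi(t_*)-\varphi(t_1)+\varphi(2t_0)+o_P(1).$$
The left side does not depend on $t_0$ or $t_1$. Let $t_0\to0$ and $t_1\to t_*$. □

### 4.3. The Limiting Angles

**Theorem 3.** *Assume (A1) and (A2) with fixed $1\le r\le k$, and apply Algorithm 1 to (3). For every $t\in(0,1]$,*
$$U^TW_{\lfloor tn\rfloor}W_{\lfloor tn\rfloor}^TU\to\max(t-t_*,0)\,I_r\quad\text{in probability}.$$
*If also $\lambda\to\infty$, then the following quantities converge in probability to $1-t_*$:*

*(a) the squared cosines of all $r$ canonical angles between $\operatorname{colspan}W_n$ and the dominant $r$-dimensional invariant subspace of $H$;*

*(b) the ratio of $\theta_i^{(n)}$ to the $i$-th largest eigenvalue of $H$, for each $i\le r$.*

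*The limit $1-t_*$ is positive if and only if $\alpha>1/(2S)$.*

*Proof.* Since $W_+W_+^T=WW^T+ee^T-qq^T$, every step satisfies
$$J_+=J+uu^T-(U^Tq)(U^Tq)^T.\tag{19}$$
For $0<t_1<\min(t,t_*)$, Lemma 5 and the law of large numbers give $J_{\lfloor tn\rfloor}\preceq(t-t_1+o_P(1))I$. Letting $t_1$ increase proves the upper bound. This settles the first claim when $t\le t_*$.

Let $t_*<t_2<t$, and put $M=\theta_r^{(\lfloor t_2n\rfloor)}-1$. By Lemma 7, $M\to\infty$ in probability. By (18) and monotonicity, $\lambda J_j\succeq MI$ for all $j\ge t_2n$. W.h.p., $\theta_k\ge c$ and $\mu\le h\le c/2$ for these $j$ up to the end of the pass, so Lemma 1(b) applies.

The discarded Ritz vector satisfies $W_+^THq=0$, that is, $\lambda a_+^TU^Tq=-W_+^TNq$. From (2), $\|N\|\le1$ and $W^TNe=b$ we get
$$|W_+^TNq|\le|W^TNq|+|y|\le|b|+2|y|.$$
Therefore
$$|U^Tq|^2\le\frac{(|b|+2|y|)^2}{\lambda M}.$$
Sum over $j\ge t_2n$. Lemma 1(a,b) gives $\frac c2\sum|y|^2\le\operatorname{tr}\Theta_n=O_P(\lambda)$. Also $\mathbb E\sum|b|^2\le\sum_{j<n}k/(n-j)=O(\log n)=O(\lambda)$. Thus $\sum|U^Tq|^2\to0$ in probability.

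By (19), $J_{\lfloor tn\rfloor}\succeq(t-t_2-o_P(1))I$. Letting $t_2\to t_*$ proves the first claim.

Finally, $U^TU\to I_r$ in probability and $\|H/\lambda-UU^T\|\le1/\lambda$. If $\lambda\to\infty$, the $r$ largest eigenvalues of $H$ are therefore $\lambda(1+o_P(1))$, and their spectral projector is $UU^T+o_P(1)$. Now (a) follows from the first claim at $t=1$, and (b) follows from that claim and (4). □

**Remark 2.** Expanding (1) at the origin gives $\psi(s)=\kappa_2s+\frac12\kappa_3s^2+O(s^3)$. For large $\alpha$, the limiting squared sine of each angle is thus
$$t_*=\frac{\kappa_2}{8\alpha^2}+\frac{\kappa_3}{48\alpha^3}+O(\alpha^{-4}).$$
To leading order, the relevant measure of flatness is the variance of the trailing squared singular values, compared with $(\lambda/\log n)^2$. For the same matrices, the quantity $\Delta$ of Theorem 1 is of order $n$.

## 5. Explicit Examples

**A semicircular tail.** Let $\nu$ be the semicircle law on $[-2,2]$. Then $K=1$, $\psi(s)=s$ and $S=\sqrt2$. Without a signal, one pass returns $\sqrt2$ in place of the spectral edge $2$. With a signal and $\alpha>0$, the limiting squared cosine is
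$$\max\Big(1-\frac1{8\alpha^2},\,0\Big).$$
The threshold is $\lambda\sim(\log n)/\sqrt8$. For comparison, when $\Lambda$ has no outliers, the exact dominant eigenvectors have limiting squared overlap $\max(1-\lambda^{-2},0)$ with a signal of fixed strength $\lambda$ [12].

**Gaussian matrices.** Let $A$ have independent $\mathcal N(0,1/m)$ entries, with $n/m\to c\in(0,1]$. Its right singular vectors are Haar distributed. After conditioning on its singular values, Theorem 2 therefore applies to an ordinary pass over the columns.

The centered Marchenko–Pastur law has $\kappa_p=c^{p-1}$ for $p\ge2$. Substitution in (1) verifies that
$$K(s)=ce^{2cs},\qquad\psi(s)=e^{cs}-1,\qquad T(s)=\frac{e^{cs}-1-cs}{c}.$$
Restoring the mean $1$, all $k$ computed squared singular values converge to the larger root of
$$X-1-\log X=c.\tag{20}$$

**The smallest singular values.** In [1] it is suggested that the method could retain the $k$ smallest singular values instead. This variant is Algorithm 1 applied to $-H$, so Theorem 2 holds with $\kappa_p$ replaced by $(-1)^p\kappa_p$. For Gaussian matrices we obtain $K(s)=ce^{-2cs}$ and $\psi(s)=1-e^{-cs}$. The computed values then converge to the smaller root of (20).

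The two roots of (20) thus play the role, for one pass, of the Marchenko–Pastur edges $(1\pm\sqrt c)^2$. For square matrices they are about $0.159$ and $3.146$, whereas the edges are $0$ and $4$.

## 6. Concluding Remarks

The flat-tail exactness of the incremental SVD has two quantitative forms. To rule out a missed direction for all choices of $D$, the gap is compared with the total deficit $\Delta$ of the tail. For Haar search directions, in the model (3), the threshold falls to $(\log n)/(2S)$. Equation (1) determines this constant, the accuracy above the threshold, and the values reported when there is no signal.

The results have several restrictions. The rank is fixed and each update has one column. Theorem 2 allows any prescribed spectrum satisfying (A1), but Theorem 3 uses an independent Gaussian signal whose components have equal strength. We have not proved rates of convergence. The term $\log\lambda$ in (14) suggests that the limit in Theorem 3 is approached slowly. Unequal strengths, ranks growing with $n$, and later passes are not treated here.
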